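# A Short Proof of the Linear Programming Approximation for Data Disclosure with Non-zero Leakage

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit a disclosure problem in which a message $U$ should be informative about useful data $Y$, while each of its values may move the distribution of private data $X$ by at most $\epsilon$ in $\ell_1$ distance. Zamani, Oechtering and Skoglund showed that, for a non-invertible leakage matrix and small $\epsilon$, linear programming solves this problem up to $o(\epsilon)$. We derive their theorem from two lemmas of a few lines each. One observes that the approximate cost is exactly a cross-entropy. The other is a classical support reduction, which we apply twice. The proof needs no optimal mechanism, no Fenchel–Eggleston theorem, no singular value decomposition and no Taylor expansion, and it gives an explicit one-sided error of order $\epsilon^2$. We also show that a single linear program suffices, enlarge the permissible range of leakage, and give a sharp error bound.

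## I. Introduction

Released data can reveal private attributes that are correlated with it. A privacy mechanism limits such inferences by randomizing the release, and the design of a good mechanism can often be reduced to linear programming.

Reductions of this kind are known for several privacy measures [1]–[4]. In [1], $U$ is required to be independent of $X$, and the best mechanism is found by a linear program over the vertices of a polytope. In [5], independence is relaxed to the *strong $\ell_1$-privacy criterion*. The main result, [5, Theorem 2], approximates the design problem for small leakage by a quadratic problem, which [5, Proposition 6] converts to linear programs. In [6] and [7], the argument of [5] is adapted to weighted and to multi-level constraints. Furthermore, [6, Proposition 8] bounds the approximation error by constants, such as $3/4$, on stated ranges of $\epsilon$.

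In this paper, we give a simpler proof of the result of [5]. The existing argument first shows that an optimizer exists, then locates its posteriors, and finally expands their entropies. We observe that the approximate cost is the logarithmic loss of a user who predicts $Y$ with zero-leakage posteriors. It therefore exceeds $H(Y|U)$ by exactly an average KL divergence. What remains is to bring an arbitrary mechanism into the required form, and one elementary lemma does this. The table compares the two proofs.

| Ingredient of [5] | Replacement |
|---|---|
| Singular vectors and null-space lemmas (Appendices B, D) | $\mathbf 1^TP_{X\mid Y}=\mathbf 1^T$ |
| Extremality of optimizers (Appendix C) and the description of extreme points | First use of Lemma 1 |
| Compactness and the Fenchel–Eggleston–Carathéodory theorem (Appendix A) | Second use of Lemma 1 |
| Taylor expansion of the entropy (Appendix E) | The identity in Lemma 2 |

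The tools themselves are not new. Lemma 1 is the classical argument behind Carathéodory's theorem and basic feasible solutions. Splitting posteriors into extreme points is used in [1] and [5]. Splitting followed by the removal of outputs through linear dependence appears in [8, Theorem 2], for another criterion and utility, where it is applied to an optimizer obtained beforehand by compactness. Refining a signal without changing its posteriors on the private data is studied in [9]. The cross-entropy identity and the bound of KL divergence by $\chi^2$ are textbook facts. We have not found the cross-entropy form of the cost of [5] in earlier work.

The contributions are the following.

**(i)** In Section III, after the model is recalled in Section II, we prove the theorem with an explicit error and reduce the design to one linear program.

**(ii)** In Section IV, we recover the geometry of the optimizers, determine the permissible leakage and sharpen the error bound. The main proof does not depend on this section.

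**(iii)** In Section V, we revisit an example of [5] and show that the sharpened bound is attained.

Section VI concludes.

## II. System Model and Problem Formulation

Let $X$ and $Y$ take $m$ and $n$ values, where $m<n$, and let their marginals $P_X$ and $P_Y$ be positive column vectors. The leakage matrix $A=P_{X|Y}\in\mathbb R^{m\times n}$ has rank $m$. It satisfies $AP_Y=P_X$ and $\mathbf 1^TA=\mathbf 1^T$. Logarithms are natural, and $0\log0=0$.

**Definition 1** ([5]). Let $\epsilon\ge0$. A mechanism $P_{U|Y}$, with $X-Y-U$ a Markov chain, satisfies the *strong $\ell_1$-privacy criterion* if $\|P_{X|U=u}-P_X\|_1\le\epsilon$ for every output $u$ of positive probability. We call such a mechanism *private*.

Maximizing $I(U;Y)$ over private mechanisms amounts to finding

$$h_\epsilon=\inf\{H(Y|U):\ P_{U|Y}\text{ is private}\}.\tag{1}$$

Let $\mathcal J=\{J\in\mathbb R^m:\mathbf 1^TJ=0,\ \|J\|_1\le1\}$. The Markov chain gives $P_{X|U=u}=AP_{Y|U=u}$. Thus, the weights $P_u=P_U(u)$ and posteriors $q_u=P_{Y|U=u}$ of a private mechanism satisfy

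$$\sum_uP_uq_u=P_Y,\qquad Aq_u=P_X+\epsilon J_u,\qquad J_u\in\mathcal J,\tag{2}$$

where we take $J_u=0$ if $\epsilon=0$. Conversely, nonnegative weights and probability vectors satisfying (2) define the private mechanism $P_{U|Y}(u|y)=P_uq_u(y)/P_Y(y)$, for which $H(Y|U)=\sum_uP_uH(q_u)$.

**Remark 1.** We take output alphabets to be finite, of any size. Infinite alphabets do not change (1), because $I(U;Y)$ is the supremum of its values over finite quantizations of $U$ [10, Sec. 8.5], and quantization preserves privacy by convexity of the norm.

## III. Privacy Mechanism Design

In this section we prove the approximation theorem. We work directly with $A$. Appendix A checks that the quantities below are those of [5].

### A. Basic posteriors

**Lemma 1.** *Let $B$ be a matrix whose columns are probability vectors, and let $q$ be a probability vector. Then $q$ is a convex combination of probability vectors $v$ such that $Bv=Bq$ and the columns of $B$ indexed by the support of $v$ are linearly independent. In particular, for any linear function $f$, some probability vector $v$ with at most $\operatorname{rank}B$ nonzero entries satisfies $Bv=Bq$ and $f(v)\le f(q)$.*

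*Proof.* We use induction on the size of the support of $q$. If its columns are independent, take $v=q$. Otherwise, $Bd=0$ for some $d\ne0$ that vanishes outside the support of $q$. Since $\mathbf 1^Td=\mathbf 1^TBd=0$, the vector $d$ has entries of both signs. Move from $q$ along $d$, and along $-d$, until an entry first reaches zero. This writes $q$ as a convex combination of two probability vectors with smaller supports and the same image under $B$, and the induction hypothesis applies to both. The last claim holds because $f(q)$ is an average of the values $f(v)$. ∎

A *basis* is a set $\Omega$ of $m$ column indices for which the submatrix $A_\Omega$ is invertible. For a basis $\Omega$ and $J\in\mathcal J$, define

$$t_\Omega=A_\Omega^{-1}P_X,\qquad V_\Omega(J)=t_\Omega+\epsilon A_\Omega^{-1}J.$$

We index these vectors by $\Omega$ and extend them by zeros to $\mathbb R^n$ when needed. Thus, $V_\Omega(J)$ is the unique solution of $Av=P_X+\epsilon J$ that vanishes outside $\Omega$. Its entries sum to one because $\mathbf 1^TA=\mathbf 1^T$, and so do those of $t_\Omega=V_\Omega(0)$.

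Let $\mathcal B$ be the set of bases with $t_\Omega\ge0$. Independent columns of $A$ can be extended to a basis, so Lemma 1 with $B=A$ and $q=P_Y$ shows that $\mathcal B$ is nonempty.

**Definition 2** ([5]). We write $P_{XY}\in\mathcal H_{XY}$ if $t_\Omega(y)>0$ for all $\Omega\in\mathcal B$ and $y\in\Omega$.

As in [5], we assume this from now on. Each of the finitely many vectors $t_\Omega$ is then positive on $\Omega$ or has a negative entry. Since $\mathcal J$ is bounded, every sufficiently small $\epsilon$ satisfies

$$V_\Omega(J)\ge0\iff\Omega\in\mathcal B,\qquad\text{for all bases }\Omega\text{ and all }J\in\mathcal J.\tag{3}$$

We call $\epsilon$ *permissible* if (3) holds.

### B. Quadratic optimization problem

For $\Omega\in\mathcal B$, let $l_\Omega$ be the row vector $(\log t_\Omega(y))_{y\in\Omega}$. The approximate entropy used in [5] is

$$c_\Omega(J)=-(b_\Omega+\epsilon a_\Omega J),\qquad b_\Omega=l_\Omega t_\Omega,\qquad a_\Omega=l_\Omega A_\Omega^{-1}.$$

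Its error is controlled by the following constant, which depends only on $P_{XY}$:

$$\kappa=\max_{\Omega\in\mathcal B,\ y\in\Omega,\ J\in\mathcal J}\frac{|(A_\Omega^{-1}J)(y)|}{t_\Omega(y)}.$$

**Lemma 2.** *Let $\epsilon$ be permissible, $\Omega\in\mathcal B$, $J\in\mathcal J$ and $v=V_\Omega(J)$. Then*

$$c_\Omega(J)=-\sum_{y\in\Omega}v(y)\log t_\Omega(y)=H(v)+D(v\|t_\Omega),\tag{4}$$

*and $0\le D(v\|t_\Omega)\le\kappa^2\epsilon^2$.*

*Proof.* By definition, $b_\Omega+\epsilon a_\Omega J=l_\Omega v$, which gives (4). Write $v(y)=t_\Omega(y)(1+z_y)$ for $y\in\Omega$. Then $|z_y|\le\kappa\epsilon$ and $\sum_yt_\Omega(y)z_y=0$. Nonnegativity of the divergence and the inequality $\log(1+z)\le z$ give

$$0\le D(v\|t_\Omega)\le\sum_yt_\Omega(y)(1+z_y)z_y=\sum_yt_\Omega(y)z_y^2\le\kappa^2\epsilon^2.\qquad∎$$

The approximating problem of [5] is

$$\begin{aligned}L_\epsilon=\min\ &\sum_{u=1}^nP_u\,c_{\Omega_u}(J_u)\\ \text{subject to: }&\sum_{u=1}^nP_uV_{\Omega_u}(J_u)=P_Y,\qquad\sum_{u=1}^nP_uJ_u=0,\\&P_u\ge0,\quad J_u\in\mathcal J,\quad\Omega_u\in\mathcal B,\qquad u=1,\dots,n.\end{aligned}\tag{5}$$

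The first constraint forces $\sum_uP_u=1$. Hence the feasible set is compact for each of the finitely many choices of bases, and the minimum exists once (5) is known to be feasible. The next theorem is [5, Theorem 2], with the error $o(\epsilon)$ replaced by an explicit bound.

**Theorem 1.** *Let $P_{XY}\in\mathcal H_{XY}$ and let $\epsilon$ be permissible, as every sufficiently small $\epsilon$ is. Then (5) is feasible, and every minimizer defines a private mechanism $U^*$ with at most $n$ outputs such that*

$$h_\epsilon\le H(Y|U^*)\le L_\epsilon\le h_\epsilon+\kappa^2\epsilon^2.\tag{6}$$

*Proof.* By (3), a feasible point of (5) satisfies (2) with the probability vectors $q_u=V_{\Omega_u}(J_u)$, so it is a private mechanism. By Lemma 2, its cost lies between its conditional entropy $H(Y|U)$ and $H(Y|U)+\kappa^2\epsilon^2$. It therefore suffices to turn an arbitrary private mechanism into a feasible point of (5) without increasing $H(Y|U)$.

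*Splitting.* Apply Lemma 1 with $B=A$ to each posterior $q_u$. The support of each resulting vector $v$ extends to a basis $\Omega$, and $Av=P_X+\epsilon J_u$. Hence $v=V_\Omega(J_u)$, and $\Omega\in\mathcal B$ by (3). List the vectors obtained from all outputs as $v_1,\dots,v_K$, with overall weights $\mu_1,\dots,\mu_K$. By (2) and concavity of the entropy,

$$\sum_k\mu_kv_k=P_Y,\qquad\sum_k\mu_kH(v_k)\le H(Y|U).\tag{7}$$

*Pruning.* Apply Lemma 1 with $B=[v_1\ \cdots\ v_K]$, $q=\mu$ and $f(\mu)=\sum_k\mu_kH(v_k)$. Since $B$ has $n$ rows, we obtain new weights that satisfy (7), of which at most $n$ are nonzero.

Relabel these terms as $P_uV_{\Omega_u}(J_u)$, $u=1,\dots,n$, adding terms of weight zero if necessary. The first constraint of (5) holds by (7). Multiplying it by $A$ gives $\epsilon\sum_uP_uJ_u=0$, and hence the second constraint (recall that $J_u=0$ if $\epsilon=0$). ∎

### C. Equivalent linear programming problem

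In [5], one linear program is solved for each choice of $(\Omega_1,\dots,\Omega_n)$. By (4), the cost is linear in the joint distribution of $(U,Y)$. Outputs that share a basis can therefore be merged, and one program is enough.

**Proposition 1.** *Under the assumptions of Theorem 1, $L_\epsilon$ is the value of the following linear program in vectors $\eta_\Omega\ge0$, $\Omega\in\mathcal B$, where $\eta_\Omega$ vanishes outside $\Omega$:*

$$\begin{aligned}\min\ &-\sum_{\Omega\in\mathcal B}\sum_{y\in\Omega}\eta_\Omega(y)\log t_\Omega(y)\\ \text{subject to: }&\sum_{\Omega\in\mathcal B}\eta_\Omega=P_Y,\\&\|A\eta_\Omega-(\mathbf 1^T\eta_\Omega)P_X\|_1\le\epsilon\,\mathbf 1^T\eta_\Omega,\qquad\Omega\in\mathcal B.\end{aligned}\tag{8}$$

*Proof.* Each norm constraint is a system of homogeneous linear inequalities, one per choice of signs, so the admissible $\eta_\Omega$ form a convex cone. This cone consists of the vectors $pV_\Omega(J)$ with $p\ge0$ and $J\in\mathcal J$. By (4), such a vector costs $p\,c_\Omega(J)$.

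Thus, setting $\eta_\Omega=\sum_{u:\Omega_u=\Omega}P_uV_\Omega(J_u)$ turns a feasible point of (5) into one of (8) with the same cost. Conversely, a feasible point of (8) is a mixture $P_Y=\sum_\Omega p_\Omega V_\Omega(J_\Omega)$. Pruning it with $f(p)=\sum_\Omega p_\Omega c_\Omega(J_\Omega)$ gives a feasible point of (5) whose cost is no larger. ∎

**Remark 2.** For fixed bases, the substitution $\eta_u=P_uV_{\Omega_u}(J_u)$ without merging is the one used in [5, Proposition 6], and the first paragraph of the proof shows that it makes (5) a linear program. For $\epsilon=0$, (6) is an equality and (8) is the program of [1].

## IV. Geometric Interpretation and Discussion

The columns indexed by a basis span a simplex of distributions of $X$, and $V_\Omega(J)$ lists the barycentric coordinates of $P_X+\epsilon J$ in this simplex. The set $\mathcal B$ corresponds to the simplices that contain $P_X$. In (8), the mechanism announces one of them, and the user predicts $Y$ with the coordinates $t_\Omega$ of the unperturbed point $P_X$.

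The existence and the form of the optimizers [5, Propositions 2 and 3], which are inputs to the original proof, now follow as by-products.

**Proposition 2.** *For permissible $\epsilon$, the infimum in (1) is attained with at most $n$ outputs. Every posterior of an optimal mechanism has the form $t_\Omega+\epsilon A_\Omega^{-1}J$ with $\Omega\in\mathcal B$ and $J\in\mathcal J$.*

*Proof.* By the proof of Theorem 1, $h_\epsilon$ is the infimum of the continuous function $H(Y|U)$ over the compact feasible set of (5). A posterior that is not of the stated form is split nontrivially in that proof. This preserves privacy and lowers $H(Y|U)$ by strict concavity. ∎

Next, we quantify how small the leakage must be. In [5, Proposition 8], the range is $\epsilon<\min\{\epsilon_1,\epsilon_2\}$, where $\epsilon_1$ depends on the bases outside $\mathcal B$ and

$$\epsilon_2=\frac{\min_{\Omega\in\mathcal B,\,y\in\Omega}t_\Omega(y)}{\max_{\Omega\in\mathcal B}\sigma_{\max}(A_\Omega^{-1})}.$$

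Here $\sigma_{\max}$ denotes the largest singular value. Theorem 1 covers this whole range, and $\epsilon_1$ is not needed.

**Proposition 3.** *The leakage $\epsilon$ is permissible if $\kappa\epsilon<1$, and is not permissible if $\kappa\epsilon>1$. Furthermore, $\kappa\le1/\epsilon_2$.*

*Proof.* See Appendix B. ∎

In particular, the error is at most $(\epsilon/\epsilon_2)^2$ for all $\epsilon<\epsilon_2$. The constant in (6) can be improved by a standard convexity bound for bounded likelihood ratios; compare the proof of Property 1 in [11].

**Proposition 4.** *In Lemma 2 and Theorem 1, $\kappa^2\epsilon^2$ can be replaced by $\varphi(\kappa\epsilon)$, where*

$$\varphi(r)=\tfrac12\big[(1+r)\log(1+r)+(1-r)\log(1-r)\big]=\tfrac12r^2+O(r^4).$$

*Proof.* Let $r=\kappa\epsilon$, which is at most one by Proposition 3. On $[-r,r]$, the convex function $g(z)=(1+z)\log(1+z)$ lies below its chord, whose value at zero is $\varphi(r)$. In the proof of Lemma 2, the $z_y$ have mean zero under $t_\Omega$. Hence $D(v\|t_\Omega)=\sum_yt_\Omega(y)g(z_y)\le\varphi(r)$. ∎

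## V. Examples

### A. A numerical example

Consider [5, Example 2], where

$$A=\begin{bmatrix}0.3&0.8&0.5&0.4\\0.7&0.2&0.5&0.6\end{bmatrix},\qquad P_Y=\left[\tfrac12,\tfrac14,\tfrac18,\tfrac18\right]^T.$$

The set $\mathcal B$ has four elements.

| $\Omega$ | $t_\Omega$ | $-\log_2t_\Omega$ |
|---|---|---|
| $\{1,2\}$ | $(0.675,\ 0.325)$ | $(0.567,\ 1.621)$ |
| $\{1,3\}$ | $(0.1875,\ 0.8125)$ | $(2.415,\ 0.300)$ |
| $\{2,4\}$ | $(0.15625,\ 0.84375)$ | $(2.678,\ 0.245)$ |
| $\{3,4\}$ | $(0.625,\ 0.375)$ | $(0.678,\ 1.415)$ |

The last column is the cost vector of (8) in bits. Up to rounding, it agrees with the coefficients reached by a change of variables in [5, Appendix F]. By Proposition 1, this one program replaces the $4^4$ programs considered there. Furthermore, $\kappa=40/3$, so Theorem 1 holds for all $\epsilon<0.075$, whereas $\epsilon_2\approx0.016$.

### B. Can the error bound be improved?

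Let $X$ and $Z$ be independent uniform bits, let $Y=(X,Z)$, and let $\epsilon<1$. Every $A_\Omega$ is a permutation matrix and every $t_\Omega$ equals $(\frac12,\frac12)$. Thus, $\kappa=1$, and (4) gives $L_\epsilon=\log2$.

Privacy means that $|P_{X|U=u}(0)-\frac12|\le\epsilon/2$ for all $u$, so

$$H(Y|U)\ge H(X|U)\ge\log2-\varphi(\epsilon).$$

Equality holds for the private mechanism $U=(Z,X\oplus N)$, where $N$ is an independent bit with $\Pr(N=1)=(1-\epsilon)/2$. Hence $L_\epsilon-h_\epsilon=\varphi(\kappa\epsilon)$. The bound of Proposition 4 is attained, and the order $\epsilon^2$ in Theorem 1 cannot be improved.

## VI. Conclusion

The approximate cost in [5] is a cross-entropy, so its error is a KL divergence of order $\epsilon^2$. Together with two uses of one support reduction lemma, this proves the approximation theorem under its original hypotheses. The same identity shows that a single linear program yields a mechanism that meets the privacy criterion exactly and has utility within $\kappa^2\epsilon^2$ of the optimum.

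## Appendix A

We match our notation with that of [5]. There, $A=[P_{X|Y_1},P_{X|Y_2}]$ with $P_{X|Y_1}$ invertible, and the formulas use a matrix $M$ whose $m$ rows are right singular vectors spanning the row space of $A$. Thus, $M=GA$ for an invertible $G$. The two matrices have the same bases, and $M_\Omega^{-1}M=A_\Omega^{-1}A$. It follows that

$$M_\Omega^{-1}MP_Y=t_\Omega,\qquad M_\Omega^{-1}M\begin{bmatrix}P_{X|Y_1}^{-1}J\\0\end{bmatrix}=A_\Omega^{-1}J\quad\text{for all }J\in\mathbb R^m.$$

Hence $V^*_{\Omega_u}$, $a_u$, $b_u$, $H_\Omega$ and $\Omega^1$ in [5] are our $V_{\Omega_u}(J_u)$, $a_{\Omega_u}$, $b_{\Omega_u}$, $A_\Omega^{-1}$ and $\mathcal B$, and the two definitions of $\mathcal H_{XY}$ agree.

The polytope $\mathbb S_u$ of [5] is $\{q\ge0:Aq=P_X+\epsilon J_u\}$, so [5, Theorem 1] is the description (2) of private mechanisms. By (3), the requirement in [5, Theorem 2] that $V^*_{\Omega_u}$ be a basic feasible solution of $\mathbb S_u$ reads $\Omega_u\in\mathcal B$. The minimization over bases, which we include in (5), is described in Remark 5 and Appendix F of [5].

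## Appendix B

We prove Proposition 3. Let $\kappa\epsilon<1$. By the definition of $\kappa$, $V_\Omega(J)$ is positive on $\Omega$ for all $\Omega\in\mathcal B$ and $J\in\mathcal J$. For the other direction of (3), let $S$ be a basis with $v=V_S(J)\ge0$. We show that $S\in\mathcal B$.

Write $q(S)=\sum_{y\in S}q(y)$, and choose $\Omega\in\mathcal B$ to maximize $t_\Omega(S)$. By Lemma 1, every probability vector $q$ with $Aq=P_X$ is a convex combination of the vectors $t_{\Omega'}$, $\Omega'\in\mathcal B$. Therefore $q(S)\le t_\Omega(S)$.

Let $w=V_\Omega(J)$. For small $s>0$, the vector $q=t_\Omega+s(v-w)$ is such a probability vector, because $Av=Aw$, $w$ vanishes outside $\Omega$, and $t_\Omega$ is positive on $\Omega$. Consequently, $w(S)\ge v(S)=1$. Since $w$ is a probability vector that is positive on $\Omega$, we get $\Omega\subseteq S$. Both sets have $m$ elements, so $S=\Omega\in\mathcal B$.

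If $\kappa\epsilon>1$, take $\Omega$, $y$ and $J$ attaining $\kappa$. One of $V_\Omega(J)$ and $V_\Omega(-J)$ is negative at $y$, so (3) fails.

Finally, $|(A_\Omega^{-1}J)(y)|\le\sigma_{\max}(A_\Omega^{-1})\|J\|_2\le\sigma_{\max}(A_\Omega^{-1})$ for $J\in\mathcal J$, which gives $\kappa\le1/\epsilon_2$. ∎
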